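# Cuts and the Limits of Holographic Feature Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial derivatives of a network's output with respect to its weights can serve as features. Zinkevich, Davies and Schuurmans showed that, for homogeneous activations, the features on any ordered cut reproduce the network as a linear model. We ask which other sets of edges do so. Every set that separates the inputs from the output in the *undirected* graph works, and can be far smaller than any ordered cut. No other set works for all weights, on any acyclic graph whose hidden units are all leaky ReLUs with at least two incoming edges, or all ReLUs with a bias and at least two other incoming edges. For fully connected ReLU networks with biases, at least two inputs and hidden widths at least three, the failure can be complete. For every set that is not a cut, there is a training set that a network fits perfectly, yet on which the best linear model over that set's features predicts zero.

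## 1 INTRODUCTION

A trained network can often be read as a linear model. Zinkevich et al. [1] attach a *generated feature* to each weight, namely the derivative of the output with respect to that weight. With homogeneous activations, a network at a differentiable stationary point agrees on the training data with the optimal linear model over the features of any ordered cut [1, Theorem 23]. They call such a representation holographic.

Is the cut essential? A set containing all but four edges of a large network might seem at least as informative as one layer. We give three results.

1. The cut need not be ordered (Theorem 4). A holographic set can have five edges when every ordered cut has linearly many in the number of units.
2. Under the fan-in conditions in the abstract, cuts are the only holographic sets, whatever the graph (Theorem 6 and Corollary 7).
3. In fully connected ReLU networks with biases, at least two inputs and hidden widths at least three, other sets admit no approximate guarantee either. On a suitable training set they explain none of the output (Theorem 10).

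The first result is a short consequence of rescaling invariance [2]. It is close to the conservation laws of Du et al. [3] and Tanaka et al. [4]. The lower bounds are the main contribution.

For these we must exclude every linear relation among generated features that does not come from rescaling. The rank of the features is the *functional dimension* of Grigsby et al. [5]. Weights with no hidden symmetries were constructed for non-widening layered networks by Phuong and Lampert [6], and for layers at least as wide as the input by Grigsby, Lindsey and Rolnick [7]. The strongest result we know is due to Grillo and Montúfar [8]. It covers fully connected ReLU networks whose input and hidden widths are at least two, and shows that their functional dimension is the number of weights minus the number of hidden units. They prove global identifiability, whereas our statements are first order. On general graphs the rank of the path-product parametrization has been studied [9], but this only bounds the rank of the features from above.

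We go beyond the dimension formula of [8] in two directions. Theorem 6 proves it on arbitrary acyclic graphs satisfying our fan-in conditions, however sparse and with any skip connections. Theorem 9 shows that, in layered networks of hidden width at least three, the *decision boundary alone* can determine the weights to first order, up to rescaling.

Our proofs borrow two ideas. Reading a unit's weights from points where it switches comes from network extraction [10, 11], including extraction from hard labels [12]. Mapping several input regions onto one comes from Montúfar et al. [13].

## 2 NETWORKS AND GENERATED FEATURES

A network is a finite directed acyclic graph $(V,E)$ without parallel edges. Its inputs $I$ are $n\ge1$ vertices carrying the coordinates of $x\in\mathbb R^n$, and possibly a vertex $v_c$ carrying the constant 1. Edges out of $v_c$ are *biases*. There is one output $o$. The other vertices form the set $H$ of hidden units, and each lies on a directed path from an input to $o$.

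Given $w\in\mathbb R^E$, each non-input vertex computes
$$p_v=\sum_{(u,v)\in E}w_{uv}h_u,\qquad h_v=a_v(p_v),$$
where $h_u$ is the value carried by $u$ when $u$ is an input. The output activation is the identity, and $M_w=h_o$. Hidden activations are *homogeneous*: $a_v(t)=a_v^+t$ for $t\ge0$ and $a_v(t)=a_v^-t$ for $t<0$. A ReLU has slopes 1 and 0. We call a unit *leaky* if its two slopes are nonzero and distinct.

The feature generated by an edge $e$ is $f_e(x)=\partial M_w(x)/\partial w_e$. As in [1], $S\subseteq E$ is *total* at $x$ if $M_w(x)$ is differentiable in the weights of $S$. We call $x$ *smooth* if no hidden $p_v(x)$ is zero, in which case $E$ is total at $x$. Write $D_\xi$ for the derivative in the direction $\xi\in\mathbb R^E$. The linear models over $S$ are the functions
$$D_\xi M_w=\sum_e\xi_ef_e,\qquad \xi\text{ supported on }S.$$

**Definition 1** A set $S\subseteq E$ is *holographic* if, for every $w$, some linear model over $S$ equals $M_w$ wherever $S$ is total.

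**Definition 2** For $T\subseteq V-I$ with $o\in T$, let $\partial T$ be the set of edges with exactly one end in $T$. A *cut* is a set of edges containing some $\partial T$. The cut $\partial T$ is *ordered* if all its edges point into $T$.

Thus $S$ is a cut exactly when every undirected path from an input to $o$ meets $S$.

A *potential* is a function $\varphi:V\to\mathbb R$ that vanishes on $I$. Multiplying each $w_{uv}$ by $e^{t(\varphi(v)-\varphi(u))}$ multiplies each $h_v$ by $e^{t\varphi(v)}$, by induction along the graph. Define the *rescaling direction* $\xi^\varphi_{uv}=(\varphi(v)-\varphi(u))w_{uv}$. Differentiating at $t=0$ gives
$$D_{\xi^\varphi}M_w=\varphi(o)M_w\tag{1}$$
wherever the support of $\xi^\varphi$ is total.

**Fact 3** Suppose all weights are nonzero. Then $\varphi\mapsto\xi^\varphi$ is injective. If $\xi^\varphi$ is supported on $S$ and $\varphi(o)\ne0$, then $S$ is a cut.

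**Proof:** The potential is equal at the two ends of any edge where $\xi^\varphi$ vanishes. This gives injectivity, since every hidden unit and the output can be reached from an input. For the second claim take $T=\{v:\varphi(v)=\varphi(o)\}$. ∎

## 3 EVERY CUT IS HOLOGRAPHIC

Let $L(w)=\sum_i\ell(y_i,M_w(x_i))$, where $\ell$ is differentiable and strictly convex in its second argument. This includes the exponential family losses of [1].

**Theorem 4** Every cut $S$ is holographic. If $S$ is total on the training data and $\partial L/\partial w_e=0$ for all $e\in S$, then $M_w$ agrees on the training data with every optimal linear model over $S$.

**Proof:** Let $\partial T\subseteq S$, and apply (1) to the indicator of $T$:
$$M_w=\sum_{e\text{ entering }T}w_ef_e-\sum_{e\text{ leaving }T}w_ef_e .$$
The rest follows the argument of [1]. The derivative of this linear model's loss in its coefficient for $e$ is $\partial L/\partial w_e=0$, so the model is optimal. By strict convexity, all optimal linear models make the same predictions on the data. ∎

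**Example 5** Take two inputs $x_1,x_2$, no biases, and hidden units $r_1,\dots,r_k,t_1,\dots,t_k$, with $k\ge2$. Each $r_j$ receives edges from both inputs and all earlier $r_i$. Each vertex in the list $t_1,\dots,t_k,o$ receives edges from all earlier vertices in that list. Add the edges
$$(x_1,t_1),\quad(x_2,t_1),\quad(x_1,t_2),\quad(t_1,r_k),\quad(r_k,o).$$
These five edges form $\partial\{t_1,\dots,t_k,o\}$, so they are holographic. Because of $(t_1,r_k)$, an ordered cut must split one of the cliques $\{x_1,r_1,\dots,r_k\}$ and $\{t_1,\dots,t_k,o\}$. It therefore has at least $k$ edges.

This gap has the largest possible order, since the edges into $o$ always form an ordered cut of size less than $|V|$.

## 4 WHEN ONLY CUTS ARE HOLOGRAPHIC

Call $w$ *rigid* if all its entries are nonzero and there is a finite set $X$ of smooth points such that
$$D_\xi M_w=0\text{ on }X\quad\Longrightarrow\quad\xi=\xi^\varphi\text{ for a potential with }\varphi(o)=0 .$$
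By (1) and Fact 3, this says that the features have rank $|E|-|H|$ on $X$, the most that rescaling allows. Rigidity is therefore an open condition.

**Theorem 6** Suppose that either

(a) every hidden unit is leaky and has at least two incoming edges, a bias counting as one; or

(b) every hidden unit is a ReLU with a bias and at least two other incoming edges.

Then there is a nonempty open set of rigid weights.

The proof is in Appendix B.

**Corollary 7** Under (a) or (b), a set of edges is holographic if and only if it is a cut. Moreover, every rigid $w$ has zero squared loss on a training set of smooth points on which no linear model over a non-cut has zero loss.

**Proof:** Label $X$ by $M_w$. Suppose $D_\xi M_w=M_w$ on $X$, with $\xi$ supported on $S$. Let $\psi$ be the indicator of $\{o\}$. By (1) and rigidity, $\xi-\xi^\psi=\xi^\varphi$ with $\varphi(o)=0$. So $\xi=\xi^{\varphi+\psi}$, and $S$ is a cut by Fact 3. The other direction is Theorem 4. ∎

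Under (a) or (b), a smallest holographic set can thus be found by one undirected minimum cut computation. If every hidden unit has a bias, the edges into $o$ are already optimal. Indeed, each comes from an input or extends to a path $v_c\to u\to o$, and these paths are edge-disjoint.

Some condition on fan-in is necessary.

**Example 8** Take one input $x$, no biases, and all six forward edges on $x,v_1,v_2,o$. The set $S=\{(x,o),(v_1,o),(x,v_2)\}$ misses a directed path, yet it is holographic for all homogeneous activations.

By homogeneity only $x=\pm1$ matter. If $S$ is total at no more than one of them, the feature $x$ suffices. Otherwise the features are $x$, $h_{v_1}(x)$ and $x\,s(x)$, where $s(x)$ is the slope of $w_{v_2o}a_{v_2}$ at $p_{v_2}(x)$. If either of the last two is not odd, the features span all functions on $\{\pm1\}$. If both are odd, then $s(1)=s(-1)$ and $p_{v_2}$ is odd. Then $M_w$ is odd, hence a multiple of $x$.

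## 5 ALL OR NOTHING IN LAYERED NETWORKS

Corollary 7 leaves open that a non-cut always reconstructs the network approximately. We rule this out for conventional architectures.

In this section, a *layered network* is a fully connected ReLU network of any depth, with $n\ge2$ inputs, hidden widths $n_1,\dots,n_d\ge3$, and a bias at every non-input vertex. A *boundary point* is a smooth $x$ with $M_w(x)=0$ and $\nabla_xM_w(x)\ne0$.

**Theorem 9** Every layered network has a nonempty open set $\mathcal U$ of weights, with all entries nonzero, such that the following holds for $w\in\mathcal U$. If $D_\xi M_w$ vanishes at all boundary points, then $\xi=\xi^\varphi$ for some potential $\varphi$.

The proof is in Appendix C.

**Theorem 10** In a layered network, let $w\in\mathcal U$ be rational and let $S$ not be a cut. There is a finite training set of smooth points, possibly repeated, with labels $y_i=M_w(x_i)$ not all zero, such that
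$$\sum_iy_if_e(x_i)=0\qquad\text{for every }e\in S.\tag{2}$$
Under squared loss, $w$ is therefore a global optimum, $E$ is total on the data, and every optimal linear model over $S$ predicts zero on every example.

**Proof:** For rational smooth $x$, put $z(x)=(M_w(x)f_e(x))_{e\in S}\in\mathbb Q^S$. Let $C$ be the convex cone generated by these vectors. We claim that $C$ is a linear subspace.

If it is not, some linear functional is nonnegative on $C$ and not identically zero there. This gives $g=D_\xi M_w$, with $\xi$ supported on $S$, such that $gM_w\ge0$ at all rational smooth points, strictly at one of them. Near a boundary point both functions are affine and $M_w$ changes sign. Hence $g$ vanishes at that point. Theorem 9 gives $\xi=\xi^\varphi$, so $g=\varphi(o)M_w$ and $\varphi(o)\ne0$. By Fact 3, $S$ is a cut, a contradiction.

Choose a rational smooth $x_0$ with $M_w(x_0)\ne0$, for instance near a boundary point. Then $-z(x_0)\in C$. A feasible rational linear system has a rational solution, so $-z(x_0)$ is a nonnegative rational combination of finitely many $z(x)$. Clearing denominators gives multiplicities satisfying (2). These are the normal equations for the zero predictor. ∎

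It is not enough for $S$ to meet every directed path. Let $d\ge2$, let $v\ne v'$ lie in the last hidden layer, and let $u$ lie in the layer before. Delete only the four edges of
$$v_c\to v\leftarrow u\to v'\to o .$$
The remaining edges meet every directed path from an input to the output, but they do not form a cut. By Theorem 10, all their features together can be orthogonal to the network's predictions.

## 6 CONCLUSION

Under the fan-in conditions of Theorem 6, the holographic theorem of [1] extends to undirected cuts and no further. In the layered networks of Section 5, each set of edges either reconstructs the network exactly wherever it is total, or explains nothing on some perfectly fitted training set.

The lower bounds are worst-case statements. They use open sets of weights, not all weights, and the training set in Theorem 10 depends on $S$. We have not settled ReLU graphs outside condition (b), shared weights, or Theorem 10 for hidden width two or general graphs.

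## A PIECEWISE AFFINE FUNCTIONS

Piecewise affine functions here are continuous and have finitely many pieces. A *simple zero* of such a function is a zero near which it is affine and nonconstant. In this appendix, $W\subset\mathbb R^n$ is any finite union of hyperplanes.

**Lemma 11** Let $\Phi:\mathbb R^n\to\mathbb R$ be piecewise affine. For all but finitely many $r$:

1. the set $\{\Phi=r\}$ lies in finitely many hyperplanes; and
2. every open ball on which $\Phi-r$ takes both signs contains a simple zero of $\Phi-r$ outside $W$.

**Proof:** Enlarge $W$ so that $\Phi$ is affine on each face of its arrangement. Exclude every $r$ that $\Phi$ takes identically on a face of dimension $n$ or $n-1$. The first claim follows, and every zero of $\Phi-r$ outside $W$ is simple. The zeros in $W$ lie in finitely many affine subspaces of codimension at least two. Removing them leaves the ball connected, so another zero remains. ∎

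**Lemma 12** Let $Y:\mathbb R^n\to\mathbb R^k$ be piecewise affine, with $k\ge2$. Let $\Omega$ be a connected open set on which $Y$ has no zero and the components of $Y$ are linearly independent. Then, for a nonempty open set of $\zeta\in\mathbb R^k$, the function $\zeta\cdot Y$ has simple zeros $z_1,\dots,z_{k-1}\in\Omega-W$ such that $Y$ is affine near each $z_i$ and the vectors $Y(z_i)$ are linearly independent.

**Proof:** The property is open in $\zeta$, since such zeros can be moved continuously with $\zeta$.

Enlarge $W$ so that $Y$ is affine on each component of $\mathbb R^n-W$. Let $R_1,\dots,R_m$ be the nonempty intersections of these components with $\Omega$, and let $L_i=\operatorname{span}Y(R_i)$. Since $\Omega$ is connected, we can order them so that for $i>1$ the closure of $R_i$ meets an earlier closure inside $\Omega$. Let $U_0$ be a line in $L_1$, and put $U_i=L_1+\dots+L_i$. Since $Y$ is continuous and nonzero on $\Omega$, we have $L_i\cap U_{i-1}\ne\{0\}$. Also $U_m=\mathbb R^k$.

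We construct a nonzero functional $\zeta$ on $U_i$, with $\dim U_i-1$ simple zeros in $R_1\cup\dots\cup R_i$ whose images are independent. This is trivial for $i=0$.

Given $\zeta$ on $U_{i-1}$, perturb it and its zeros so that it does not vanish identically on $L_i\cap U_{i-1}$. Choose points of $R_i$ whose images form a basis of $U_i/U_{i-1}$, and extend $\zeta$ by zero on those images. The affine function $\zeta\cdot Y$ on $R_i$ is not identically zero, so the new zeros are simple. ∎

## B PROOFS FOR GENERAL GRAPHS

Fix a topological order with the inputs first. Let $Y_v(x)$ be the vector of values of the parents of $v$, including the constant if $v$ has a bias. Let $w_v$ be the corresponding weights, so that $p_v=w_v\cdot Y_v$.

A *crossing* of a hidden unit $v$ is a simple zero $x$ of $p_v$ such that

- every other hidden preactivation is nonzero at $x$; and
- along some directed path from $v$ to $o$, every unit after $v$ has nonzero slope at $x$.

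**Lemma 13** Suppose that each hidden $v$ has crossings at which the vectors $Y_v$ span the hyperplane $w_v^\perp$. Suppose also that the components of $Y_o$ are linearly independent on the smooth points. Then there are rigid weights arbitrarily close to $w$.

**Proof:** Finitely many points witness the hypotheses. After a small change of $w$, these points can be moved slightly so that they remain witnesses, with the same slopes.

At a crossing of $v$, let $\kappa$ be the derivative of the output with respect to $h_v$. With the slopes fixed, $\kappa$ is a polynomial in the weights. Different paths from $v$ to $o$ contribute different monomials, and one contributes a nonzero monomial. So after a small perturbation, all these $\kappa$ and all weights are nonzero.

Suppose $D_\xi M_w=0$ at all smooth points. On the two sides of a crossing of $v$, the polynomial formulas for $M_w$ differ by $(a_v^+-a_v^-)\kappa p_v$. Apply $D_\xi$ and approach the crossing from both sides. Since $p_v=0$ there, we obtain
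$$D_\xi p_v=0\quad\text{at each chosen crossing of }v.\tag{3}$$

Now process the hidden units in order. Suppose that, after subtracting rescaling directions with $\varphi(o)=0$, the vector $\xi$ vanishes on all edges into units before $v$. Then $D_\xi p_v=\xi_v\cdot Y_v$, so (3) makes $\xi_v$ a multiple of $w_v$. Subtracting a rescaling of $v$ makes $\xi_v=0$, and changes only edges into and out of $v$.

At the end, $\xi$ is supported on the edges into $o$, and $\xi_o\cdot Y_o=0$ at all smooth points. Hence $\xi=0$. Since $\mathbb R^E$ is finite dimensional, finitely many smooth points impose the same conditions on $\xi$. ∎

### B.1 LEAKY UNITS

**Proof of Theorem 6(a):** We choose the weights one unit at a time. The functions $h_u$ defined so far, inputs included, will satisfy three properties.

1. They are linearly independent on $\mathbb R^n$.
2. On each open cell of some hyperplane arrangement, they are affine and pairwise linearly independent.
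3. Each processed hidden unit $u$ has recorded simple zeros at which $Y_u$ spans $w_u^\perp$ and no other processed vertex vanishes.

These hold for the inputs alone. Consider the next unit $v$. It has at least two parents, so by property 2 the zeros of $Y_v$ lie in finitely many affine subspaces of codimension at least two. Thus $\Omega=\{Y_v\ne0\}$ is open, dense and connected. Apply Lemma 12 to $Y_v$, with $W$ containing the arrangement and the zero sets of all earlier vertices. This gives an open set of choices for $w_v$.

Within this open set, choose $w_v$ so that

- $p_v\ne0$ at all previously recorded points; and
- on no cell is $p_v$ a multiple of an earlier $h_u$.

Each requirement excludes finitely many proper subspaces. For the first, at most one parent vanishes at a recorded point. For the second, the parents span a space of dimension at least two on each cell.

Record the zeros supplied by Lemma 12. A leaky unit vanishes only where its preactivation does, so property 3 persists. Property 2 persists after splitting the cells along $p_v=0$. Near a new recorded zero, all earlier functions are affine and $h_v$ is not, so property 1 persists.

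At the end, all slopes are nonzero, so the recorded points are crossings. Smooth points are dense, so property 1 gives the condition on $Y_o$. Lemma 13 applies, and rigidity is open. ∎

### B.2 RELU UNITS

A later ReLU can switch off and hide an earlier unit. We prevent this by placing the crossings of each unit much farther from the origin than all earlier ones.

Write $\hat h_u$ for the function computed at $u$ when all biases are removed. It is positively homogeneous. Since the ReLU is Lipschitz, $h_u-\hat h_u$ is bounded for fixed weights. Hence
$$h_u(Rx)/R\to\hat h_u(x)\quad\text{uniformly as }R\to\infty.\tag{4}$$

**Proof of Theorem 6(b):** *Weights other than biases.* We choose these in order, maintaining two properties of the functions $\hat h_u$ with $u\ne v_c$.

1. They are linearly independent.
2. On a ball around $\mathbf 1=(1,\dots,1)$, they are positive, linear and pairwise non-proportional.

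These hold for the inputs. Let the next unit $v$ have $k\ge2$ nonconstant parents, and let $\hat Y$ be the vector of their functions $\hat h_u$. On the ball, $\hat Y$ has rank at least two. Choose $z_1$ in the ball with $\hat Y(z_1)$ independent of $\hat Y(\mathbf 1)$. By property 1, we can extend to a basis
$$\hat Y(\mathbf 1),\ \hat Y(z_1),\ \hat Y(z_3),\ \dots,\ \hat Y(z_k).$$
Choose incoming weights $\omega$ whose inner product is positive with the first vector and negative with the others. This is an open condition. So we may also require that, on the ball, $\omega\cdot\hat Y$ is proportional to no earlier $\hat h_u$.

Let $z_2\ne z_1$ lie close to $z_1$ on the segment from $z_1$ to $\mathbf 1$. Then
$$\hat Y(z_1),\dots,\hat Y(z_k)\text{ is a basis},\qquad\omega\cdot\hat Y(z_j)<0\text{ for all }j.\tag{5}$$
The function $\hat h_v=\operatorname{relu}(\omega\cdot\hat Y)$ is not linear on the ball, so property 1 persists. Property 2 holds on a smaller ball.

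*Biases.* We now choose the biases in order, keeping the zero set of each preactivation inside finitely many hyperplanes. For the unit $v$, scale the points in (5) so that $\omega\cdot\hat Y(z_j)=-1$. Take balls $B_j$ around them, so small that the determinant of any choice of vectors from $\hat Y(B_1),\dots,\hat Y(B_k)$ is bounded away from zero. By homogeneity, $\omega\cdot\hat Y+1$ takes both signs on each $B_j$.

Give $v$ a large bias $R$, outside the finitely many values excluded by Lemma 11. By (4), $p_v$ takes both signs on each $RB_j$. It therefore has a simple zero there at which no earlier preactivation vanishes. Record these $k$ zeros. By (4) again, their vectors $Y_v$ are independent, so they span the hyperplane $w_v^\perp\subset\mathbb R^{k+1}$. For large $R$, we also have $p_v>0$ at every previously recorded point.

At the end, all later hidden units are active at each recorded zero, so these points are crossings. Choose the output weights arbitrarily. Property 1 and (4) show that the functions $h_u$, including the constant, are linearly independent for $u\ne o$. Smooth points are dense, so Lemma 13 applies. ∎

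## C PROOFS FOR LAYERED NETWORKS

We add one layer at a time. Each new layer leaves the output unchanged near the boundary points already chosen, and creates new pieces of boundary far away.

Write the output as $F=\lambda\cdot h+c$, where $h\in\mathbb R^k$ is the last hidden layer, or $h=x$ at depth zero. Let $\hat h$ be as in (4), and let $\Omega=\{x:x_1>0\}$.

**Lemma 14** Every layered network has weights such that:

1. there is a finite set $X$ of boundary points for which $D_\xi F=0$ on $X$ forces $\xi$ to be a rescaling direction;
2. on $\Omega$, the components of $\hat h$ are linearly independent and $\lambda\cdot\hat h>0$; and
3. the non-smooth points lie in a finite union $W$ of hyperplanes.

**Proof:** At depth zero, take $F=x_1$ and let $X$ consist of $n$ affinely independent points with $x_1=0$. Now assume the lemma for some network, and add a layer of width $m\ge3$.

*Step 1: a planar network.* Write points of the plane as $y=(s,t)$. Take a convex $m$-gon with no vertical edge and no two parallel edges. Place the origin inside it, so near its leftmost vertex that the other $m-1$ vertices have $s>0$. Number the edges so that these vertices join edges $j$ and $j+1$, for $1\le j<m$. Let edge $j$ lie on the line $u_j\cdot y=1$.

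Choose $A$ so large that the sector $K=\{|t|<As\}$ contains these $m-1$ vertices and a direction parallel to each edge.

The outward normals $u_j$ span the plane and have a strictly positive linear dependence. So there are arbitrarily large $\mu_j>0$ with $\sum_j\mu_ju_j=(1,0)$. Put
$$q_j(y)=\mu_j(u_j\cdot y-1),\qquad G(y)=s-\sum_j\operatorname{relu}(q_j(y)).$$
When all $\mu_j$ are large, $G$ has the following simple zeros in $K$.

- **Type $\{j\}$, for $1\le j\le m$.** There are two linearly independent points with $q_j=s>0$ and all other $q_l<0$. To get them, take two interior points of edge $j$ in $K$, and multiply each point $(s,t)$ by $\mu_j/(\mu_j-s)$.
- **Type $\{j,j+1\}$, for $1\le j<m$.** For each $\theta\in\{1/3,2/3\}$ there is a point with $q_j=\theta s$, $q_{j+1}=(1-\theta)s$ and all other $q_l<0$. Indeed, the solution of these two linear equations tends to the common vertex as the $\mu_l$ grow.

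Near a point of type $O$, $G$ equals $s-\sum_{j\in O}q_j$. This affine function is positive at the origin, so the zero is simple. Fix the $\mu_j$.

*Step 2: copies of the sector.* Apply Lemma 12 to $\hat h$ on $\Omega$, obtaining $\zeta$ and $z_1,\dots,z_{k-1}$. Define $\pi=(\lambda\cdot\hat h,\ \zeta\cdot\hat h)$, and scale each $z_i$ so that $\pi(z_i)=(1,0)$.

On an open cone around $z_i$, the map $\pi$ is linear of rank two. This linear map has a linear right inverse $\sigma_i$ with $\sigma_i(1,0)=z_i$. For all $y$ in a thin sector around $(1,0)$,
$$\pi(\sigma_iy)=y,\qquad\hat h(\sigma_1y),\dots,\hat h(\sigma_{k-1}y)\text{ are linearly independent}.\tag{6}$$
Multiplying $\zeta$ by a large constant widens this sector, so we may assume that (6) holds on $K$.

If $y,y'\in K$ are linearly independent, then
$$\hat h(\sigma_1y),\ \dots,\ \hat h(\sigma_{k-1}y),\ \hat h(\sigma_1y')\tag{7}$$
is a basis of $\mathbb R^k$. This is because the linear map with rows $\lambda,\zeta$ sends the first $k-1$ vectors to $y$ and the last to $y'$.

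*Step 3: the new layer.* For large $R$, define the new preactivations and output by
$$p_j=\mu_j\bigl(R-u_j\cdot(F,\ \zeta\cdot h)\bigr),\qquad F'=R\sum_j\mu_j-\sum_j\operatorname{relu}(p_j).$$
We have $\sum_jp_j=R\sum_j\mu_j-F$. So wherever the set of inactive new units is $O$,
$$F'=F+\sum_{j\in O}p_j.\tag{8}$$
For large $R$, all new units are active near $X$. The points of $X$ therefore remain boundary points.

By (4), uniformly in $x$,
$$p_j(Rx)/R\to-q_j(\pi(x)),\qquad F'(Rx)/R\to G(\pi(x)).$$
Let $y$ be a point of type $O$ from Step 1, and let $B$ be a small ball around $\sigma_iy$. For large $R$, throughout $RB$ we have $p_j<0$ for $j\in O$ and $p_j>0$ otherwise, and $F'$ takes both signs there. By (8), $F'$ equals on $RB$ a piecewise affine function independent of $R$, plus $R\sum_{j\in O}\mu_j$.

For all but finitely many large $R$, Lemma 11 thus gives a boundary point in $RB$. It also puts the zero set of each $p_j$ inside finitely many hyperplanes, which is property 3. Add one such boundary point to $X$ for every pair $(y,i)$, and call the result $X'$.

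Taking the balls small and then $R$ large, we obtain two further facts.

- **(i)** For each $j$, there are $k$ points of type $\{j\}$ in $X'$ whose vectors $h$ are linearly independent. This follows from (7).
- **(ii)** For each $j<m$, there are two points of type $\{j,j+1\}$ in $X'$ whose vectors $(F+p_j,\ F+p_{j+1})$ are linearly independent. After division by $R$, these vectors are arbitrarily close to $s\,(1-\theta,\theta)$ for the two values of $\theta$, with $s>0$.

*Step 4: property 1.* Write $F'=\sum_j\kappa_j\operatorname{relu}(p_j)+c'$, where currently $\kappa_j=-1$. Suppose $D_\xi F'=0$ on $X'$.

Near $X$, and for nearby weights, the output is $\sum_j\kappa_jp_j+c'$. This is a network of the previous depth, whose output weights are polynomials in the new weights. By induction, the direction that $\xi$ induces on it is a rescaling direction. Subtract from $\xi$ the rescaling with the same potential, extended by zero on the new layer. This preserves $D_\xi F'=0$ on $X'$, by (1).

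Now $\xi$ vanishes on all edges into the old hidden layers. So $E_j=D_\xi(\kappa_jp_j)$ is an affine function of $h\in\mathbb R^k$, and $\sum_jE_j+D_\xi c'=0$ identically. At a point of type $O$, it follows that
$$0=D_\xi F'=-\sum_{j\in O}E_j.\tag{9}$$

By (8), the vectors $h$ at points of type $\{j\}$ satisfy $F+p_j=0$. This equation defines a hyperplane in $\mathbb R^k$, since it has solutions and its constant term is nonzero for large $R$. By (i), those vectors span the hyperplane affinely. So (9) gives $E_j=\nu_j(F+p_j)$ for a scalar $\nu_j$.

Applying (9) and (ii) at the points of type $\{j,j+1\}$ gives $\nu_j=\nu_{j+1}=0$. Hence every $E_j$ is zero, and $D_\xi c'=0$. The identity $E_j=0$ reads
$$\kappa_jD_\xi p_j=-(D_\xi\kappa_j)\,p_j$$
as affine functions of $h$. Thus, on the edges into and out of the $j$th new unit, $\xi$ is a rescaling of that unit. This proves property 1.

*Step 5: property 2.* Replace $F'$ by $-F'$, which does not affect properties 1 and 3. The output weights on the new units are now all 1. Without biases, the new units compute
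$$\hat h'_j=\mu_j\operatorname{relu}(-u_j\cdot\pi).$$
On $\Omega$ we have $\pi\ne0$, so some $u_j\cdot\pi$ is negative and $\sum_j\hat h'_j>0$. Also $\pi(\Omega)\supseteq K$, and the functions $\operatorname{relu}(-u_j\cdot y)$ bend along $m$ distinct rays inside $K$. They are therefore linearly independent there, and so are the $\hat h'_j$ on $\Omega$. ∎

**Proof of Theorem 9:** At the weights of Lemma 14, the features have rank at least $|E|-|H|-1$ on $X$. Boundary points can be moved continuously with the weights, so the same rank bound holds in a neighborhood. Let $\mathcal U$ be the part of this neighborhood where all weights are nonzero.

For $w\in\mathcal U$, the rescaling directions form a space of dimension $|H|+1$, by Fact 3. By (1), each of them makes $D_\xi M_w$ vanish at all boundary points. The rank bound leaves room for no other such direction. ∎
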